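# Optimal Regret with Rare Weight Updates for Self-Repairing Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A self-repairing system can be modeled as an adversarial bandit that draws one of $m$ repairs from a probability distribution in each of $T$ rounds. Seshia's CE3 strategy has regret $O(\sqrt{Tm\ln m})$ and updates its distribution only after a failure, which may still happen $\Theta(T)$ times.

We give a strategy that also updates only after a failure, has the optimal regret $O(\sqrt{mT})$, and makes only $O(\sqrt{T/m}\,\ln m)$ updates. More generally, we prove that the best regret attainable with $U$ updates is
$$\Theta\Big(\min\Big\{T,\ \sqrt{mT}+\frac{T\ln m}{U}\Big\}\Big)$$
for all $m$, $T$ and $U$. In the upper bound, $\sqrt{mT}$ can be replaced by $\sqrt{mC_{\rm best}}+m$, where $C_{\rm best}$ is the number of failures of the best repair.

## I. Introduction

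A reactive system that repairs itself must try candidate fixes while it runs, and it learns only whether the fix it tried has worked. Seshia [1] cast this task as an adversarial multi-armed bandit problem. He noted that the Exp3 strategy [2] keeps changing its sampling probabilities even after finding a correct fix, and he designed CE3 to avoid that overhead. His main theorem shows that CE3 retains the regret bound of Exp3 although it updates only on failures.

When the fault model contains no perfect repair, failures never stop, and neither do the updates of CE3. This paper determines how many updates are really needed. Our contributions are as follows:

- *Optimal regret with far fewer updates:* We give a strategy, LCE, with regret $O(\sqrt{mT})$ and $O(\sqrt{T/m}\,\ln m)$ updates. The best count we can extract from earlier work at this regret is of order $(T/m)\ln m$.
- *The complete trade-off:* We determine the optimal regret for every update budget, up to an absolute constant factor.
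- *Guarantees that scale with the best repair:* Without knowing $T$ or $C_{\rm best}$, LCE can keep both its regret and its expected number of updates at $O(\sqrt{mC_{\rm best}}+m)$.

**Related Work.** With unrestricted updates, Audibert and Bubeck [3] achieved regret $O(\sqrt{mT})$. Bounds in terms of $C_{\rm best}$ go back to Allenberg et al. [4]. Following a non-constructive result of Bubeck and Sellke [5], Zhang [6] recently obtained $O(\sqrt{mC_{\rm best}}+m)$ with a parameter-free strategy that recomputes its distribution after every failure. These regret orders are therefore known. Our contribution is to attain them with few updates.

Updates can be saved by processing feedback in batches, as studied by Esfandiari et al. [7]. For $U$ equal batches, the delayed-feedback bound of Zimmert and Seldin [8] reads $O(\sqrt{mT}+T\sqrt{\ln m/U})$. We replace $\sqrt{\ln m/U}$ by its square. No schedule of updates fixed in advance can do so (Section IV).

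Another line of work limits changes of the *action*. With $U$ such changes, the regret is of order $T\sqrt{m/U}$ up to logarithms [9], [10]. Gan [11] gives the exact order under switching costs. Like [1], we count changes of the *distribution*.

When the costs of all actions are observed, rates proportional to $T/U$ are known [10], [12], [13], [14]. Rare policy changes are also well studied for stochastic bandits [15]. To our knowledge, no rate proportional to $T/U$ was known for adversarial bandits.

Several of our ingredients are borrowed. Capping the learning rate with an entropy term follows [8], and withholding actions of small weight follows [4]. Our keep-or-redraw step is a form of the shrinking dartboard [13]. Separate actions for exploration and exploitation appear in [16], and linearized weight updates in [17]. The lower bound adapts the block construction of [10], [13].

## II. Framework

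### A. Terminology

There are $m\ge2$ repair *actions*. The cost $C_i(t)$ is $1$ if action $i$ would fail in round $t$, and $0$ otherwise. As in [1], the costs are arbitrary but are assigned before the first round.

In round $t$, a *strategy* holds a distribution $p(t)$ determined by its earlier observations and random choices. It draws an action $i_t$ from $p(t)$ using fresh randomness, and observes only $C_{i_t}(t)$.

We write $\langle x,y\rangle=\sum_i x_iy_i$. All constants hidden in asymptotic notation are absolute.

### B. Overview of Approach

Our strategy has two components, each used with probability $1/2$.

The *table* is a distribution over the actions. It stays fixed throughout an *epoch* and supplies all the feedback that is used. Because the table lags behind the data, it incurs an extra cost, which is bounded by a quadratic form $Q$ in the estimated costs of the epoch.

The *pin* is a single random action. Its probability law follows the data and deliberately overreacts, by enough to earn back the same quantity $Q$. This law changes with every recorded failure, but the pin itself seldom has to move. The distribution $p(t)$ changes only when the pin moves or the table is rebuilt.

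In the architecture of [1], the exploring copy $\overline{\mathcal M}$ runs the mixture. The deployed copy $\mathcal M$ can simply run the pin, for which we prove the same regret bound.

## III. Learning with Few Updates: Formulation and Theoretical Results

### A. The Bandit Problem with an Update Budget

**Definition 1** *Let $C_{\rm best}=\min_i\sum_{t\le T}C_i(t)$. The* regret *of a strategy is $E[\sum_{t\le T}C_{i_t}(t)]-C_{\rm best}$. The strategy makes an* update *after round $t<T$ if $p(t+1)\neq p(t)$.*

Two known results serve as reference points.

**Theorem 1** *(Seshia [1, Theorem 3]) For large enough $T$ with $m\ln m\le(e-1)T$, CE3 with parameter $\sqrt{m\ln m/((e-1)T)}$ has regret $O(\sqrt{Tm\ln m})$.*

**Theorem 2** *(Auer et al. [2, Theorem 5.1]) For all $m\ge2$ and $T\ge1$, every strategy has regret at least $\frac1{20}\min\{\sqrt{mT},T\}$ on some assignment of costs in $\{0,1\}$.*

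### B. Repair Strategies

**The LCE Strategy.** The lazy cost-based strategy LCE has one parameter $\eta>0$, which controls the rate of updates. It runs in *phases* $k=0,1,\dots$, each divided into epochs. Phase $k$ uses
$$\epsilon=\frac{2^{-k}}{128+\lceil 2\ln m/(\eta m)\rceil},\qquad H=\frac m\epsilon,\qquad N=\frac m{\epsilon^2}.$$
These values satisfy
$$\epsilon\le\frac1{128},\qquad \frac1\eta\le\frac{2\ln m}{\eta}\le H\le N,\qquad \epsilon N=H. \tag{1}$$

For $x>0$, define
$$\rho(x)=\Big(\frac1\eta+\frac1{\epsilon(x+1/m)}\Big)^{-1},\qquad g(x)=\int_{1/m}^x\frac{du}{u\rho(u)}=\frac{\ln(mx)}\eta+H\ln\frac{2mx}{mx+1}.$$
The number $\rho(x)$ is the learning rate of an action of weight $x$. The function $\rho$ is increasing, $\rho(x)/x$ is decreasing, and
$$\frac1{2H}\le\rho(x)\le\min\{\eta,\ \epsilon(x+1/m)\}. \tag{2}$$
The function $g$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. Its inverse $f$ satisfies $f(0)=1/m$ and $f'=f\cdot\rho(f)$. Figure 1 gives the strategy.

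---

**Strategy LCE**

**Parameter:** $\eta>0$. Put $B=1/(32\eta)$.

**At the start of a phase:** set $S_i=0$ for all $i$, and start an epoch.

**At the start of an epoch:**

- Find the number $\Lambda$ with $\sum_i f(\Lambda-S_i)=1$. Put $w_i=f(\Lambda-S_i)$, $\rho_i=\rho(w_i)$ and $\rho^*=\max_i\rho_i$.
- Call $i$ *active* if $w_i\ge64\epsilon/m$, and let $\delta$ be the total weight of the inactive actions. The table is $q_i=w_i/(1-\delta)$ for active $i$, and $q_i=0$ otherwise. Put $\bar\rho=\sum_iq_i\rho_i$.
- Set $D_i=0$ for all $i$, and draw the pin $J$ from $q$.

The following quantities always refer to the current $D$:
$$\lambda=\frac1{\bar\rho}\sum_iq_i\rho_iD_i,\qquad z_i=\rho_i(\lambda-D_i),\qquad \pi_i=q_i(1+4z_i).$$
Action $i$ is *saturated* if $\rho_iD_i>1/16$.

**At each round:**

1) Toss a fair coin. On tails, run $J$. On heads, draw $i$ from $q$ and run it. A failure on heads is a *table failure*. If there is no table failure, go to the next round.
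2) If $i$ is saturated, the failure is *ignored*. In that case, end the epoch if it has lasted more than $B$ rounds, counting this one.
3) If $i$ is not saturated, add $2/q_i$ to $D_i$. This turns $(\lambda,\pi)$ into $(\lambda',\pi')$. Put $\mu=8\rho^*(\lambda'-\lambda)$.
   - If $\rho^*\lambda'>1/8$, end the epoch.
   - If not, keep $J$ with probability $(1-\mu)\pi'_J/\pi_J$, and otherwise *redraw* it from $\pi'$.
4) If this was the $N$th table failure of the phase, end the epoch and the phase.

**At the end of an epoch:** add $D$ to $S$. The next round starts a new epoch.

Fig. 1. **The lazy repair strategy.** The distribution $p(t)$ is the average of $q$ and the point mass at $J$.

---

Within an epoch, a round takes $O(1)$ expected arithmetic operations. The table is sampled by the alias method [18], and $\lambda'=\lambda+2\rho_i/\bar\rho$. A redraw can use rejection sampling from $q$, by (5) below. The equation for $\Lambda$ is solved only once per epoch.

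**Theorem 3** *Let $m\ge2$, $T\ge1$ and $\eta>0$, and put*
$$R=\sqrt{mC_{\rm best}}+m+\frac{\ln m}\eta .$$

*(a) LCE has regret $O(R)$. So does a system that runs the current pin in every round.*

*(b) LCE updates only after a failure. Its expected number of updates is at most $49\eta T$, and is also $O(R)$. It makes more than $100\eta T$ updates with probability at most $1/(100\eta T)$.*

Taking $\eta=1$ gives the regret order of [6] with only $O(\sqrt{mC_{\rm best}}+m)$ expected updates.

*Proof:* Let $\hat C_i(t)$ be the amount added to $D_i$ in round $t$. Let $\mu_t$ be the value of $\mu$ in that round, or $0$ if $D$ does not change. For the regret analysis, we regard round $T$ as closing the current epoch and phase.

*Step 1: Basic facts.* We have $\delta\le64\epsilon\le1/2$. For active $i$, (1) and (2) give
$$\rho_i/q_i\le\rho_i/w_i\le\epsilon+1/64\le1/32 .$$
An action of largest weight is active and has rate $\rho^*$, so $\bar\rho\ge q_i\rho^*$ for every $i$. Hence, whenever $D_i$ increases,
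$$\rho^*(\lambda'-\lambda)=\frac{2\rho^*\rho_i}{\bar\rho}\le\frac{2\rho_i}{q_i}=\rho_i\hat C_i(t)\le\frac1{16}. \tag{3}$$
Rules 2 and 3 therefore ensure that at all times, including the end of an epoch,
$$0\le\rho_iD_i\le\tfrac18,\qquad 0\le\rho^*\lambda\le\tfrac3{16}. \tag{4}$$
Unless rule 3 has ended the epoch, we also have $\rho^*\lambda\le1/8$, and so
$$|z_i|\le\tfrac18,\qquad \tfrac12q_i\le\pi_i\le\tfrac32q_i. \tag{5}$$
Since $\sum_iq_iz_i=0$, the vector $\pi$ is then a probability distribution.

By (3), $\mu\le1/2$. Moreover,
$$\pi'_j-\pi_j\le4q_j\rho^*(\lambda'-\lambda)\le\mu\pi_j .$$
Thus $(1-\mu)\pi_j'\le\pi_j$, and the probability in rule 3 is well defined.

*Step 2: The law of the pin.* Let $\mathcal G_t$ record the coins, the table draws of rule 1, and the keep-or-redraw decisions before round $t$. It omits the values of the pin and the costs observed on tails. All variables of Figure 1 other than $J$ are determined by $\mathcal G_t$ at the start of round $t$.

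We claim that $J$ has law $\pi$ given $\mathcal G_t$. This holds at the start of an epoch, where $\pi=q$. The coin and the table draw of a round are independent of $J$. Given these, if the keep-or-redraw step is reached, the probability that $J=j$ and is kept equals $(1-\mu)\pi_j'$. A redraw therefore has probability exactly $\mu$, and after either decision the pin has law $\pi'$. The claim follows by induction.

Given $\mathcal G_t$, the expected cost of round $t$ is thus
$$\sum_iq_i(1+az_i)\,C_i(t), \tag{6}$$
where $a=2$ for LCE and $a=4$ for the pin. Furthermore,
$$E[\hat C_i(t)\mid\mathcal G_t]=\begin{cases}C_i(t)&\text{if $i$ is active and not saturated,}\\0&\text{otherwise.}\end{cases} \tag{7}$$

Steps 3 to 6 concern a single phase. In sums over its epochs, $D$ denotes the value at the end of the epoch. A table failure adds at most $2$ to $\langle q,D\rangle$, so
$$\sum_{\rm epochs}\langle w,D\rangle\le\sum_{\rm epochs}\langle q,D\rangle\le2N. \tag{8}$$

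*Step 3: A potential.* Let
$$F(x)=\frac{f(x)}\eta+\frac{\ln(1+mf(x))}\epsilon,\qquad \Psi(S)=\max_{\Lambda}\Big[\Lambda-\sum_iF(\Lambda-S_i)\Big].$$
Differentiation gives $F'=f'/\rho(f)=f$. So $F$ is convex, and the maximum is attained at the $\Lambda$ of Figure 1. With the corresponding weights $w$,
$$\Psi(S)-\Psi(0)=\Lambda+H\ln2-\frac1\epsilon\sum_i\ln(1+mw_i).$$
The last sum lies in $[0,m\ln2]$ by concavity. For every action $b$, we have $\Lambda-S_b\le g(1)\le H/2+H\ln2$. Therefore
$$\Lambda\le\Psi(S)-\Psi(0)\le S_b+2H. \tag{9}$$

Next we show that, for each epoch,
$$\langle w,D\rangle-\sum_iw_i\rho_i(\lambda-D_i)^2\ \le\ \Psi(S+D)-\Psi(S)\ \le\ \langle w,D\rangle. \tag{10}$$
The upper bound follows by bounding each term $F$ from below by its tangent at $x_i=\Lambda-S_i$, and using $\sum_iw_i=1$.

For the lower bound, the monotonicity of $\rho(x)/x$ gives
$$g(\sqrt2w_i)-g(w_i)\ge\int_{w_i}^{\sqrt2w_i}\frac{w_i\,du}{\rho_iu^2}=\frac{1-1/\sqrt2}{\rho_i}>\frac1{4\rho_i}.$$
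For every $y\le1/(4\rho_i)$ we thus have $f(x_i+y)\le\sqrt2w_i$, and hence $F''(x_i+y)\le2w_i\rho_i$. For these $y$, Taylor's theorem yields
$$F(x_i+y)\le F(x_i)+w_iy+w_i\rho_iy^2 .$$
By (4), we may take $y=\lambda-D_i$. Evaluating the expression that defines $\Psi(S+D)$ at $\Lambda+\lambda$ proves the lower bound.

*Step 4: The total movement.* Define
$$V=\sum_{\rm epochs}\sum_i\rho_iD_i .$$
By (8), (9) and (10), every epoch starts with $\Lambda\le2N$.

Every action $i$ is active in the first epoch. At the start of the last epoch in which it is active, (2) gives
$$S_i=\Lambda-g(w_i)\le2N+2H\ln\frac1{64\epsilon}.$$
That epoch adds at most $1/(8\rho_i)\le H/4$, and later epochs add nothing. Since $\epsilon\ln(1/(64\epsilon))\le1/64$, the final value satisfies $\epsilon S_i\le3H$. Using (2) and (8), we obtain on every run
$$V\le\epsilon\sum_{\rm epochs}\langle w,D\rangle+\frac\epsilon m\sum_iS_i\le5H. \tag{11}$$

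*Step 5: The pin cancels the lag of the table.* Within an epoch, consider the quadratic form
$$Q(x)=\min_{c\in\mathbb R}\sum_iq_i\rho_i(x_i-c)^2 .$$
For $x=D$, the minimum is at $c=\lambda$. Hence the active actions contribute at most $Q(D)$ to the sum in (10).

An inactive action has $D_i=0$ and $\rho_i\le\bar\rho$. By Cauchy–Schwarz and (4), the inactive actions contribute at most
$$\delta\bar\rho\lambda^2\le\delta\sum_iq_i\rho_iD_i^2\le\frac\delta8\langle q,D\rangle .$$
Since $\langle w,D\rangle=(1-\delta)\langle q,D\rangle$ and $\delta\le 64\epsilon$, Inequality (10) gives
$$\langle q,D\rangle-Q(D)\le\Psi(S+D)-\Psi(S)+72\epsilon\langle q,D\rangle. \tag{12}$$

Now let $D(t)$ and $z(t)$ be the values at the start of round $t$. Expanding the square gives
$$Q\big(D(t)+\hat C(t)\big)-Q\big(D(t)\big)=-2\sum_iq_iz_i(t)\hat C_i(t)+Q\big(\hat C(t)\big).$$
Taking $c=0$ shows that $Q(\hat C(t))\le2\sum_i\rho_i\hat C_i(t)$. Summing over the epoch, we get for $a\in\{2,4\}$
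$$\sum_t\sum_iq_i\big(1+az_i(t)\big)\hat C_i(t)\le\langle q,D\rangle-\frac a2Q(D)+a\sum_i\rho_iD_i .$$
Because $a/2\ge1$ and $Q\ge0$, we may apply (12). Summing over the epochs and using (8) and (9), we obtain
$$\sum_{t\text{ in phase}}\ \sum_iq_i\big(1+az_i(t)\big)\hat C_i(t)\le S_b+146H+4V, \tag{13}$$
where $S_b$ is taken at the end of the phase.

*Step 6: Ignored failures.* Condition on $\mathcal G_t$ at the start of an epoch, and fix an active $i$. Let $M$ be the sum of $\hat C_i(t)-E[\hat C_i(t)\mid\mathcal G_t]$ over the first $\lfloor B\rfloor$ rounds of the epoch, or over the whole epoch if it is shorter. This is a stopped martingale. Since $\hat C_i(t)^2=(2/q_i)\hat C_i(t)$,
$$E[M^2]\le\frac2{q_i}E[D_i].$$

If $i$ becomes saturated in these rounds, then $\rho_iM>1/16-\eta B=1/32$. By Chebyshev's inequality, this has probability at most $2048\rho_i^2E[D_i]/q_i$. Each round selects $i$ through the table with conditional probability $q_i/2$. The expected number of ignored failures of $i$ in these rounds is therefore at most
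$$1024B\rho_i^2E[D_i]\le32\rho_iE[D_i].$$

After these rounds, at most one further failure is ignored, because it ends the epoch. It can occur only if $16\sum_i\rho_iD_i>1$. Summing over actions and epochs, the expected number of ignored failures in the phase is at most $48E[V]$.

*Step 7: The regret.* Let $b$ be the best action over all $T$ rounds, and condition on $\mathcal G_t$ at the start of a phase. Split (6) into unsaturated and saturated actions, and sum over the phase.

- By (7), the unsaturated part has the same expectation as the left side of (13).
- By (5), the saturated part has expectation at most three times the expected number of ignored failures.
- By (7), $E[S_b]$ is at most the expected cost of $b$ during the phase.

The expected cost of the phase thus exceeds that of $b$ by at most
$$146H+148E[V]\le886H .$$

Let $H_0=O(m+\ln m/\eta)$ be the value of $H$ in phase $0$, and let $H_{\rm last}$ be its value in the last phase begun. Since $H$ doubles from phase to phase, both regrets in (a) are at most $1772E[H_{\rm last}]$.

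Let $x$ be the expected number of failures of LCE. A completed phase contains $H^2/m$ table failures, so Jensen's inequality gives
$$E[H_{\rm last}]\le H_0+2\sqrt{mx}.$$
Hence $x\le C_{\rm best}+1772H_0+3544\sqrt{mx}$. The last term is at most $x/2+O(m)$, so $x=O(C_{\rm best}+H_0)$. It follows that $E[H_{\rm last}]=O(R)$, which proves (a).

*Step 8: The updates.* An update requires a redraw or an epoch ended by one of rules 2–4. Each of these follows a table failure. We count the epochs by rule:

- Rule 2 ends at most $T/B=32\eta T$ epochs.
- Rule 3 ends at most $\sum_t\mu_t$ epochs, because the $\mu_t$ of such an epoch sum to $8\rho^*\lambda>1$.
- Rule 4 ends at most $\eta T$ epochs, because $N\ge1/\eta$.

Let $I_t$ indicate a redraw in round $t$, and put $Y_t=\mu_t+I_t\in[0,3/2]$. The number of updates is at most $33\eta T+\sum_tY_t$.

By (7), the conditional expected increase of $\lambda$ in a round is at most $1$. So $E[\mu_t\mid\mathcal G_t]\le8\eta$, and Step 2 gives
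$$E[Y_t\mid\mathcal G_t]\le16\eta,\qquad E[Y_t^2\mid\mathcal G_t]\le24\eta .$$
The expected number of updates is thus at most $49\eta T$. Apply Chebyshev's inequality to the martingale $\sum_t(Y_t-E[Y_t\mid\mathcal G_t])$. The probability of more than $100\eta T$ updates is at most
$$\frac{24\eta T}{(51\eta T)^2}\le\frac1{100\eta T}.$$

Finally, within one phase, (3) gives $\sum_t\mu_t\le8V$, and rule 2 ends at most $16V$ epochs. The phase therefore causes at most $32E[V]+1\le161H$ updates in expectation. Summing over the phases gives $O(E[H_{\rm last}])=O(R)$. ■

**A Strategy with a Fixed Budget.** Given $T$ and an integer $U\ge1$, run LCE with $\eta=U/(100T)$. If an update beyond the $U$th is called for, keep the current distribution for all remaining rounds.

**Theorem 4** *This strategy makes at most $U$ updates, each after a failure, and has regret*
$$O\Big(\sqrt{mC_{\rm best}}+m+\frac{T\ln m}U\Big).$$

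*Proof:* By Theorem 3(b), the strategy departs from LCE with probability at most $1/U$. This adds at most $T/U$ to the bound of Theorem 3(a). ■

For $T\ge m$, the choice $U=\lceil\sqrt{T/m}\,\ln m\rceil$ gives regret $O(\sqrt{mT})$. Regret never exceeds $T$, so Theorem 4 also gives the upper bound in the abstract for all $m$, $T$ and $U$.

## IV. Case Study: An Environment That Forces Updates

We now show that the trade-off cannot be improved. We use the following fact. If $X=\sum_ka_k\xi_k$, where the $\xi_k$ are independent fair signs, then
$$E|X|\ge\Big(\tfrac13\sum_ka_k^2\Big)^{1/2}. \tag{14}$$
This follows from $E[X^4]\le3E[X^2]^2$ and Hölder's inequality $E[X^2]\le(E|X|)^{2/3}E[X^4]^{1/3}$.

### A. Arbitrary Update Times

**Theorem 5** *Let $m\ge2$ and $T,U\ge1$. Suppose a strategy makes at most $U$ updates in expectation on every assignment of costs. Then on some assignment its regret is*
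$$\Omega\Big(\min\Big\{T,\ \sqrt{mT}+\frac{T\ln m}U\Big\}\Big).$$

*Proof:* Put $d=\lfloor\log_2m\rfloor$ and $n=\lceil48U^2/d^2\rceil$. We show that the worst-case regret is at least $T/(20\sqrt n)$. Since $\sqrt n\le1+7U/d$, this is $\Omega(\min\{T,T\ln m/U\})$. Together with Theorem 2, it proves the claim.

If $dn>T$, then $T/\sqrt n\le\min\{T,\sqrt{mT}\}$, and Theorem 2 suffices.

Otherwise, put $\ell=\lfloor T/(dn)\rfloor\ge T/(2dn)$. Label the actions by strings of $d$ bits, using every string at least once. Divide the first $\ell dn$ rounds into $d$ stages, each made of $n$ blocks of $\ell$ rounds. All later costs are zero.

Draw an independent fair bit for each block. In a block of stage $k$, an action fails in every round if its $k$th bit equals the bit of the block, and succeeds in every round otherwise.

Some label carries a minority bit of every stage. By (14),
$$E[C_{\rm best}]\le\frac{\ell dn}2-\ell d\sqrt{n/12}.$$

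The distribution held at the start of a block is independent of the bit of that block. Keeping it throughout the block would cost $\ell/2$ in expectation. Updates within the block lower $\sum_t\langle p(t),C(t)\rangle$ by at most $\ell$. The strategy therefore suffers at least $\ell dn/2-\ell U$ failures in expectation.

Since $U\le d\sqrt{n/48}$, the regret averaged over the bits is at least
$$\ell d\sqrt{n/12}-\ell U\ \ge\ \ell d\sqrt{n/48}\ \ge\ \frac T{14\sqrt n}.$$
Some assignment attains at least this average. ■

### B. Scheduled Update Times

LCE chooses its update times from the data, and this is necessary. Suppose updates are allowed only at $U$ times fixed in advance. Give the actions one-bit labels, using both labels, and draw one fair bit for each of the $U+1$ intervening stretches. Assign costs as above.

The strategy then fails $T/2$ times in expectation. By (14) and Cauchy–Schwarz, its average regret is at least $T/\sqrt{12(U+1)}$. Regret $O(\sqrt{mT})$ on a fixed schedule thus requires $U+1=\Omega(T/m)$.

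## V. Conclusion

We have strengthened the guarantee of CE3 in both regret and number of updates, and have determined the optimal worst-case trade-off between the two. The main device is a rarely moved random action that repays the cost of an out-of-date sampling table.

As in [1], our regret bounds hold in expectation for costs assigned in advance. An environment that sees the current distribution can force regret of order $T/\sqrt U$ [19]. We have not optimized the constants. We leave open the trade-off for high-probability regret, and the least number of updates as a function of $m$ and $C_{\rm best}$ alone.
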